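# A short proof of the noise robustness and stochastic tolerance of OT error-driven ranking algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri (2015, *J. Log. Comput.*) proves that calibrated error-driven learners in Optimality Theory (OT) make few errors even when their ranking values are stochastically perturbed or some of their data are corrupted. This article derives both guarantees from one short argument. Once each ranking value is shifted according to its target rank, every update lowers the mean of the shifted values, while only corrupted data can lower their minimum. The error bound follows because a mean is never smaller than a minimum. The argument covers perturbations and corrupted data together. It also improves the noise term by a factor of $n-1$, where $n$ is the number of constraints. The resulting bound is exact for the deterministic learner without promotion.

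*Keywords*: Optimality Theory, error-driven learning, noise robustness, error bounds.

A grammar in *Optimality Theory* (OT; [9]) is a ranking of a set of constraints. An *error-driven* learner searches for that ranking by making a small adjustment after each of its errors. Two things can interfere with the search. The learner may be *stochastic*, so that it consults a randomly perturbed copy of its hypothesis ([3]). And the data may be *noisy*, so that some of them contradict the target ranking.

How many errors can this interference cause? Magri [6], building on the convergence theory of [4, 5, 11], shows that the number is at most quadratic in the number of constraints in either case. These guarantees are central to his comparison of OT with Harmonic Grammar ([7]). His proof, the simplest one I know of in the literature, bounds the ranking values one at a time by induction along the target ranking. For noisy data, a second induction is nested inside the first. This article replaces those inductions with one inequality about a single update. The proof relies on no outside result.

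Section 1 defines the learner. Section 2 recalls the known bounds and how they were obtained. Section 3 gives the new proof in full. Section 4 examines the quality and scope of the bound. Section 5 concludes.

## 1 Error-driven ranking algorithms

The model is that of [6]. An *error-driven ranking algorithm* (EDRA) stores a real *ranking value* $\theta_k$ for each of the constraints $C_1,\dots,C_n$. All ranking values start at zero.

At each iteration, the EDRA receives a *triplet*, made of an underlying form, an intended winner and an intended loser. The triplet matters only through two disjoint sets of indices. The set $W$ indexes the *winner-preferring* constraints, which the winner violates less than the loser does. The set $L$ indexes the *loser-preferring* constraints, for which the opposite holds.

At each iteration, the EDRA also draws *stochastic values* $\epsilon_1,\dots,\epsilon_n$ from an interval $[-\Delta,\Delta]$, where $\Delta\ge 0$ is fixed. Nothing else is assumed about these values. The *deterministic* EDRA is the case $\Delta=0$. A loser-preferring constraint $C_k$ is *undominated* when it satisfies (1), which holds vacuously if $W$ is empty.

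(1) $\quad\theta_k+\epsilon_k\ \ge\ \theta_j+\epsilon_j\quad$ for every $j\in W$.

If no loser-preferring constraint is undominated, the ranking values stay as they are. Otherwise, the EDRA has made an error and performs the *update* (2). The number $c$ is the *calibration constant*, and $0\le c<1$ throughout.

(2) a. Subtract $1$ from $\theta_k$ for each undominated loser-preferring constraint $C_k$.

  b. Add $c/|W|$ to $\theta_j$ for each $j\in W$.

Number the constraints so that the target ranking is $C_1\gg C_2\gg\dots\gg C_n$. A triplet is *pristine* if it is consistent with this ranking, which means that it satisfies (3).

(3) $\quad$For every $k\in L$, there is some $j\in W$ with $j<k$.

Every other triplet is *corrupted*. The training sequence may be infinite, but it contains only a finite number $\delta$ of corrupted triplets, counted with repetitions. Their content and position are arbitrary.

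## 2 Review of the known error bounds

Let $T$ be the number of updates. Theorems 1, 2 and 3 of [6] are the bounds (4a), (4b) and (4c). The first goes back to Tesar and Smolensky [11] for $c=0$ and to Magri [5] for positive $c$. The other two, *stochastic tolerance* and *noise robustness*, are the main results of [6].

(4) a. If $\Delta=0$ and $\delta=0$, then $(1-c)\,T\le \frac12 n(n-1)$.

  b. If $\delta=0$, then $(1-c)\,T\le \frac12 n(n-1)+\Delta\, n(n-1)$.

  c. If $\Delta=0$, then $(1-c)\,T\le \frac12 n(n-1)+\delta\, n(n-1)$.

Each bound is obtained there by noting that an update lowers the sum of the ranking values by at least $1-c$, and then showing that no ranking value can fall very far. The work lies in the second step, carried out in Lemmas 1, 2 and 3 of [6]. Under the three respective hypotheses, these lemmas give (5), where $\delta_i$ counts the corrupted triplets in which $C_i$ is loser-preferring.

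(5) a. $\theta_k\ge-(k-1)$

  b. $\theta_k\ge-(1+2\Delta)(k-1)$

  c. $\theta_k\ge-(k-1)-(\delta_1+\dots+\delta_k)$

Each lemma has its own proof by induction on $k$, whose inductive step derives a contradiction from a time at which $\theta_k$ crosses its threshold. For (5c), that step contains a further induction on $\delta_k$, with separate cases for pristine and corrupted triplets. Finally, the counters $\delta_i$ are eliminated through the estimate $\delta_1+\dots+\delta_n\le(n-1)\delta$. None of these lemmas is used below.

## 3 Stochastic tolerance and noise robustness

The idea is to put all constraints on a common scale and follow only whichever is currently lowest. Define the *height* of $C_k$ as in (6).

(6) $\quad H_k=\theta_k+(1+2\Delta)(k-1)$

**Lemma 1**
An update from any ranking values whatsoever has the following effects.

a. The mean of the $n$ heights falls by at least $(1-c)/n$.

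b. The minimum of the $n$ heights falls by at most $1$.

c. If the triplet is pristine, the minimum does not fall at all. ■

*Proof.* Heights change exactly as ranking values do. At least one height loses $1$ and the gains total at most $c$, which gives (a). No height loses more than $1$, which gives (b).

For (c), let $C_k$ be any demoted constraint. By (3), there is some $j\in W$ with $j\le k-1$. By (1), $\theta_k\ge\theta_j-2\Delta$. Hence, with all values taken before the update:

(7) $\quad H_k-1\ \ge\ \theta_j-2\Delta-1+(1+2\Delta)(k-1)\ =\ \theta_j+(1+2\Delta)(k-2)\ \ge\ H_j.$

So the new height of $C_k$ is at least the old height of $C_j$, and therefore at least the old minimum. The heights of the constraints that are not demoted do not fall. ■

At the start, the minimum height is $0$ and the mean height is $\frac12(1+2\Delta)(n-1)$. Consider any moment of the run, and let $T$ be the number of updates made so far. At most $\delta$ of them were triggered by corrupted triplets. Lemma 1 therefore gives (8).

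(8) $\quad-\delta\ \le\ \text{minimum height}\ \le\ \text{mean height}\ \le\ \dfrac{(1+2\Delta)(n-1)}{2}-\dfrac{1-c}{n}\,T$

Solving for $T$ gives a bound that does not depend on the moment chosen. This completes the proof of the following theorem.

**Theorem 1**
Let an EDRA with $n$ constraints have calibration constant $0\le c<1$ and stochastic values in $[-\Delta,\Delta]$. Suppose that all but $\delta$ of its training triplets are consistent with one constraint ranking. Then the EDRA makes finitely many updates, and their number $T$ satisfies

(9) $\quad T\ \le\ \underbrace{\dfrac{n(n-1)}{2(1-c)}}_{\text{(a)}}\ +\ \underbrace{\dfrac{\Delta\,n(n-1)}{1-c}}_{\text{(b)}}\ +\ \underbrace{\dfrac{\delta\,n}{1-c}}_{\text{(c)}}$ ■

Setting $\delta=0$ yields (4b), and (4a) with it. Setting $\Delta=0$ yields (4c), because $n\le n(n-1)$ for $n\ge2$.[^1] The theorem also covers the stochastic learner on noisy data, a combination which [6, section 4] mentions but does not work out.

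The noise term (9c) is smaller than the one in (4c) by a factor of $n-1$. The counters in (5c) charge a corrupted triplet once for each of its loser-preferring constraints. The minimum charges it only once, however many constraints it demotes.

Several ingredients of the proof are inherited. Lemma 1a is Magri's calibration argument [5]. The comparison of a demoted constraint with a winner-preferring constraint of higher target rank is due to Tesar and Smolensky [11]. The spacing $1+2\Delta$ comes from Magri's bound (5b). Following the smallest coordinate of the difference from a reference vector is a standard device in the analysis of value iteration (see [1, section 3.1]). Bounding errors by playing two quantities against each other is familiar from the Perceptron ([8]). What this article adds is the use of the minimum height for EDRAs. Lemma 1c assumes nothing about the earlier history of the run, so it applies unchanged after a corrupted update. That is why noise needs no argument beyond the trivial Lemma 1b.

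[^1]: For $n=1$, only a triplet whose sole constraint is loser-preferring can trigger an update. In [6, footnote 6], the learner discards triplets in which all constraints are loser-preferring, so $T=0$ and (4c) holds trivially. Theorem 1 holds with or without that convention.

## 4 Quality and scope of the error bound

Can the bound be lowered further? Take $n=3$ and $c=\Delta=0$. Let $D_k$ be a pristine triplet with $W=\{k-1\}$ and $L=\{k\}$. These are the rows of the *diagonal* matrices of [10] and [6, section 5]. Let $E$ be a corrupted triplet with $W=\{2\}$ and $L=\{1\}$. The heights can then evolve as in (10).

(10) $\quad\begin{bmatrix}0\\1\\2\end{bmatrix}\xrightarrow{D_2}\begin{bmatrix}0\\0\\2\end{bmatrix}\xrightarrow{D_3}\begin{bmatrix}0\\0\\1\end{bmatrix}\xrightarrow{D_3}\begin{bmatrix}0\\0\\0\end{bmatrix}\xrightarrow{E}\begin{bmatrix}-1\\0\\0\end{bmatrix}\xrightarrow{D_2}\begin{bmatrix}-1\\-1\\0\end{bmatrix}\xrightarrow{D_3}\begin{bmatrix}-1\\-1\\-1\end{bmatrix}$

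The first three updates bring the mean down to the minimum. The corrupted triplet then lowers the minimum, and the mean follows it. The run has six updates, exactly as many as (9) allows for $\delta=1$. Appendix A extends this example to the following fact. I make no claim of exactness for $c>0$.

**Fact 1**
Let $n\ge2$ and $c=0$, and let $2\Delta$ be a non-negative integer. For every $\delta$, some training sequence with $\delta$ corrupted triplets and some choice of stochastic values in $[-\Delta,\Delta]$ make (9) an equality. ■

In particular, the worst case for the deterministic demotion-only EDRA is exactly $\frac12n(n-1)+\delta n$ updates. A cost of order $n$ per corrupted datum also appears in recent work of Alon, Moran and Moran [2]. They show that the optimal number of queries for learning a linear order from pairwise counterexamples, up to $\delta$ of them false, is $\Theta(n\log n+\delta n)$. Their upper bound concerns a different learner, based on barycenters of log-concave distributions.

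The shorter proof loses none of the information in (5). Since $j<k$ in (7), Lemma 1b and 1c also hold for the minimum of $H_1,\dots,H_m$, for any $m$. This minimum starts at $0$. It can fall only when a corrupted triplet demotes one of $C_1,\dots,C_m$, and then by at most $1$. Thus $H_m\ge-(\delta_1+\dots+\delta_m)$, which contains all three bounds in (5).

The zero initialization is not essential either. If the initial heights have mean $\mu$ and minimum $\lambda$, the reasoning behind (8) gives $T\le n(\mu-\lambda+\delta)/(1-c)$.

Finally, [6, section 3] remarks that stochastic tolerance carries over to Gaussian stochastic values with high probability. This can be made precise for the first $N$ iterations of a run. Let the stochastic values be independent Gaussians with mean $0$ and variance $\sigma^2>0$. Fix $0<\eta<1$ and put $\Delta=\sigma\sqrt{2\ln(2nN/\eta)}$. Each of the $nN$ values lies outside $[-\Delta,\Delta]$ with probability at most $2e^{-\Delta^2/(2\sigma^2)}=\eta/(nN)$. With probability at least $1-\eta$, all of them therefore lie inside, and (9) bounds the number of updates in those iterations.

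The restriction to finitely many iterations is necessary in the Gaussian case. Suppose that $D_2$ is presented forever. Whatever the current ranking values, each iteration has the same positive probability of triggering an update until one occurs. Another update thus always occurs almost surely, and the total number of updates is almost surely infinite.

## 5 Conclusions

Convergence, stochastic tolerance and noise robustness of calibrated EDRAs have a common explanation. Every error lowers the mean height, and no error on pristine data lowers the minimum height. Bounded perturbations only widen the initial distance between the two, and each corrupted triplet lowers the minimum by at most one unit. This proves the three theorems of [6] at once, and shows that the cost of a corrupted triplet is at most linear in the number of constraints.

## Appendix A. Exactness of the error bound for the demotion-only EDRA

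This appendix proves Fact 1, which is not needed for Theorem 1. As in (10), the run first levels the heights and then lowers them all by one unit for each corrupted triplet.

*Proof.* For $k=2,\dots,n$, always present $D_k$ with $\epsilon_k=\Delta$ and $\epsilon_{k-1}=-\Delta$. Condition (1) then reads $\theta_k\ge\theta_{k-1}-2\Delta$, which is equivalent to (A.1).

(A.1) $\quad H_k\ \ge\ H_{k-1}+1$

Since $c=0$, the resulting update lowers $H_k$ by $1$ and changes nothing else.

The initial heights are non-negative integers, and $H_1=0$. For $k=2,\dots,n$ in turn, present $D_k$ until $H_k=0$. By (A.1), each presentation triggers an update. The number of these updates is the sum of the initial heights, namely $\frac12(1+2\Delta)n(n-1)$. Afterwards, all heights are equal.

Whenever all heights are equal, $\theta_1>\theta_2$. The corrupted triplet $E$, presented with $\epsilon_1=\epsilon_2$, therefore triggers an update that lowers $H_1$ by $1$. By (A.1), the triplets $D_2,\dots,D_n$, presented in that order, then trigger one update each. This round uses one corrupted triplet, makes $n$ updates, and leaves all heights equal again. After $\delta$ rounds, the total number of updates is $\frac12(1+2\Delta)n(n-1)+\delta n$, which is the right-hand side of (9) for $c=0$. ■
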